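# On Unique Prices in Single-Node Stochastic Auctions With Spectral Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a stochastic electricity auction without risk trading has unique equilibrium prices. We consider one node, continuously distributed net demand, and $n$ price-taking generators with known capacities, linear deviation costs and strictly positive risk spectra. Each of three conditions guarantees uniqueness. The generators' ramping price intervals avoid one pattern of three intervals; or the max-to-min ratios of their spectra have product below $4$; or each spectrum, divided by a common reference spectrum, varies by a factor below $\sec(\pi/(n+1))$. The first condition is necessary for a guarantee based on the intervals alone. The constant $4$ is best possible, and so is the secant for every odd $n\ge3$.

## 1. Introduction

In a stochastic auction, generators choose a setpoint before renewable output is known and pay to deviate from it afterwards [14]. Cory-Wright and Zakeri [4] show that this market has an equilibrium when prices are capped and risk-averse generators cannot trade risk. They caution that the equilibrium need not be unique, citing Gérard, Leclère and Philpott [8].

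The example in [8] has quadratic costs and a random recourse cost, and its producer uses a different worst-case measure in each equilibrium. Abada, de Maere d'Aertrycke and Smeers [1] study multiplicity in investment models by degree theory. Positive results, such as [8, Corollaries 2 and 5], use risk neutrality or a complete risk market to reduce equilibrium to optimization [15]. None of these works says which data of the auction are responsible for multiplicity.

The auction has a special feature. A generator's setpoint affects supply only while the price lies between its ramp-down and ramp-up prices. We call this interval the generator's *band*, and ask: *how must the bands overlap, and how risk averse must the generators be, before the market can settle on different prices?*

The closest answers we know concern congestion games with user-specific costs. There, Milchtaich [10] and Meunier and Pradeau [9] use excluded subnetworks to characterize uniqueness for all cost functions. Our first theorem is of this kind. The other two give sharp quantitative bounds that hold however the bands overlap.

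### 1.1 Contributions and Structure

All three theorems concern a single node and positive risk spectra, as set out in Assumption 1 and Definition 2. We obtain:

(a) A characterization of the bands for which prices are always unique (Theorem 7).

(b) A condition on the strength of risk aversion that guarantees unique prices (Theorem 8). It is exact for mean–CVaR generators with distinct tail levels, when risk-neutral generators may be added.

(c) A bound on the disagreement between generators that guarantees unique prices (Theorem 10). It is exact for odd $n\ge 3$, and within $O(n^{-3})$ of exact for even $n\ge4$.

The paper is organized as follows:

- Section 2 describes the market and reduces equilibrium to a condition on the setpoints.
- Section 3 gives a market with three equilibria, establishes the three theorems, and discusses their scope.
- Appendix A contains the longer proofs.

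## 2. Background

**Notation.** Generator $i\in\{1,\dots,n\}$ has capacity $G_i>0$, marginal cost $c_i$, and upward and downward deviation costs $r_{u,i},r_{v,i}>0$. Its band is
$$I_i=[a_i,b_i),\qquad a_i=c_i-r_{v,i},\qquad b_i=c_i+r_{u,i}.$$
We write $D$ for load minus renewable output, $F$ for its distribution function, $\lambda$ for the real-time price, and $\bar\lambda$ for the price cap. Absolute values of vectors, and inequalities between vectors, are taken entrywise.

### 2.1 The Risk-Averse Auction

**Assumption 1.** There is one node, the capacities $G_i$ are deterministic, $F$ is continuous, and $0\le a_i<b_i\le\bar\lambda$ for all $i$.

With inelastic demand and finitely many scenarios, prices can be non-unique even under risk neutrality, through dual degeneracy. Continuity of $F$ removes this effect. Remark 11 treats finitely many scenarios with elastic demand.

**Definition 2.** A *spectrum* is a nonincreasing function $\varphi$ on $(0,1)$ with integral $1$ and $0<\inf\varphi\le\sup\varphi<\infty$. Generator $i$ values a profit $Z$, with quantile function $F_Z^{-1}$, by the spectral risk measure [2]
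$$\rho_i(Z)=\int_0^1\varphi_i(\tau)F_Z^{-1}(\tau)\,d\tau .$$
We set $\Phi_i(\tau)=\int_0^\tau\varphi_i$ and $K_i=\sup\varphi_i/\inf\varphi_i$.

Risk neutrality corresponds to $K_i=1$. The *mean–CVaR* measure with weight $\kappa\in[0,1)$ and tail level $\beta\in(0,1)$ has
$$\varphi(\tau)=1-\kappa+\frac{\kappa}{\beta}\mathbf 1_{\{\tau<\beta\}},\qquad K=1+\frac{\kappa}{\beta(1-\kappa)}.$$

We use the equilibrium concept RAEQ of [4]. An equilibrium consists of a random price $\lambda\in[0,\bar\lambda]$, setpoints $x_i\in[0,G_i]$ and random outputs $X_i\in[0,G_i]$ with two properties.

1. Given $\lambda$, each pair $(x_i,X_i)$ maximizes
$$\rho_i\big((\lambda-c_i)X_i-r_{u,i}(X_i-x_i)_+-r_{v,i}(x_i-X_i)_+\big).$$
2. Almost surely, $\sum_iX_i\ge D$ when $\lambda<\bar\lambda$, and $\sum_iX_i\le D$ when $\lambda>0$.

A market is *determinate* if all its equilibria have the same price almost surely. It is *robustly indeterminate* if $D$ has a positive density on $[0,\sum_iG_i]$, and determinacy fails for the given costs and for all sufficiently close costs satisfying Assumption 1.

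### 2.2 On Setpoints and Price Distributions

Define the supply curve and the risk-adjusted margins by
$$Q_x(p)=\sum_i\big(x_i\mathbf 1_{I_i}(p)+G_i\mathbf 1_{\{p\ge b_i\}}\big),\qquad m_i(x)=r_{u,i}-\int_{I_i}\Phi_i\big(F(Q_x(p))\big)\,dp .$$

**Lemma 3.** *A vector $x\in\prod_i[0,G_i]$ is an equilibrium setpoint if and only if*
$$m_i(x)(\xi-x_i)\le0\qquad\text{for all } i \text{ and all }\xi\in[0,G_i].\tag{1}$$
*Its price is almost surely unique, and satisfies $\{\lambda\le p\}=\{D\le Q_x(p)\}$ up to a null set for each $p\in[0,\bar\lambda)$.*

*Proof.* Since $\inf\varphi_i>0$, an optimal $X_i$ maximizes profit in almost every scenario. Profit has slope $\lambda-a_i$ in $X_i$ below $x_i$, and slope $\lambda-b_i$ above it. Hence $X_i$ equals $0$, $x_i$ or $G_i$ according as $\lambda$ lies below, inside or above the band, with indifference at the endpoints. The resulting profit is
$$x_i\big(\min\{(\lambda-a_i)_+,\,b_i-a_i\}-r_{v,i}\big)+G_i(\lambda-b_i)_+ .$$
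This is continuous and nondecreasing in $\lambda$, so its quantiles are obtained by substituting those of $\lambda$. By Fubini's theorem, its risk-adjusted value is affine in $x_i$ with slope
$$\int_{I_i}\big(1-\Phi_i(\mathbb P(\lambda\le p))\big)dp-r_{v,i}=r_{u,i}-\int_{I_i}\Phi_i(\mathbb P(\lambda\le p))\,dp .\tag{2}$$

For $p\in[0,\bar\lambda)$, market clearing gives $D\le Q_x(p)$ on $\{\lambda\le p\}$ and $D\ge Q_x(p)$ on $\{\lambda>p\}$. As $F$ is continuous, $\lambda$ is almost surely the least $p\in[0,\bar\lambda)$ with $Q_x(p)\ge D$, or $\bar\lambda$ if there is none. Conversely, this price clears the market for any $x$. Thus (2) equals $m_i(x)$, and optimality of the setpoints is (1). ∎

Since $m$ is continuous, Brouwer's theorem gives a solution of (1). Determinacy also makes $x$ unique if $F$ is strictly increasing on $[0,\sum_iG_i]$ and the $a_i$ are distinct.

## 3. Three Conditions for Unique Prices

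Profits are nondecreasing in $D$, so generator $i$ has the same worst-case density $\varphi_i(F(D))$ at every equilibrium. The change of measure seen in [8] is therefore absent. Nevertheless, there can be several equilibria.

**Example 4.** Let $D$ be uniform on $[0,100]$, let $\bar\lambda=50$, and take the following generators.

| $i$ | $c_i$ | $I_i$ | $G_i$ | $(\kappa,\beta)$ | $\Phi_i(\tau)$ |
|---|---|---|---|---|---|
| 1 | 19 | $[10,30)$ | 31 | $(1/2,1/3)$ | $\min\{2\tau,(1+\tau)/2\}$ |
| 2 | 23 | $[10,40)$ | 18 | $(1/2,1/2)$ | $\min\{3\tau/2,(1+\tau)/2\}$ |
| 3 | 30 | $[20,40)$ | 51 | risk neutral | $\tau$ |

Each row below satisfies (1), and the three price distributions differ.

| $x$ | $Q_x$ at prices $10,20,30$ | $m(x)$ |
|---|---|---|
| $(19,0,25)$ | $19,\ 44,\ 56$ | $(0,-1/4,0)$ |
| $(11,9,20)$ | $20,\ 40,\ 60$ | $(0,0,0)$ |
| $(3,18,15)$ | $21,\ 36,\ 64$ | $(0,1/4,0)$ |

As generator 2 commits more, its rivals withdraw so much that its own margin rises.

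### 3.1 A Determinant Test

**Definition 5.** A *section* is a set $R$ of $k\ge1$ generators and prices $p_1<\dots<p_k$ such that the matrix $A=(\mathbf 1_{I_i}(p_l))_{i\in R,\,l\le k}$ is nonsingular. A *weighting* of the section is a matrix $W=(A_{il}w_{il})$, where $w_{il}$ is the average of $\varphi_i$ over an interval $[\tau_l,\tau_l']\subseteq[0,1]$ of positive length. Both $\tau_l$ and $\tau'_l$ are required to be nondecreasing in $l$.

Thus $w_{il}$ is positive and nonincreasing in $l$, and it varies with $l$ by a factor of at most $K_i$.

**Proposition 6.** *Fix the bands and the spectra.*

*(a) If $\det W\det A>0$ for every section and every weighting, then the market is determinate.*

*(b) Suppose the spectra are step functions. Suppose also that some section, and some levels $0<\tau_1<\dots<\tau_k<1$ which avoid their jumps, give a matrix $W=(A_{il}\varphi_i(\tau_l))$ with $\det W\det A\le0$. Then the $c_i\in(a_i,b_i)$, the $G_i$ and $F$ can be chosen so that the market is not determinate. If the inequality is strict, it can be made robustly indeterminate.*

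*Proof.* See Appendix A.1. ∎

This test adapts the Cauchy–Binet and $P$-matrix arguments of reaction network theory [3, 5, 12], and we claim no novelty for that method. The work lies in deciding the sign of the determinant.

The ones in each row of $A$ are consecutive. We represent a row with ones in columns $u+1,\dots,v$ by an edge $uv$ on the vertices $0,\dots,k$. For $\delta\in\mathbb R^k$, put $y_0=0$ and $y_l=\delta_1+\dots+\delta_l$. The corresponding entry of $A\delta$ is $y_v-y_u$. Hence a square matrix of this form is nonsingular exactly when its graph is connected, that is, a tree.

### 3.2 The Role of the Bands

Three generators form a *bridged overlap* if, after relabelling,
$$\max\{a_1,a_2\}<a_3<b_1<\min\{b_2,b_3\}.$$
In words, bands 1 and 3 cross, and band 2 extends beyond their intersection on both sides. Equivalently, three increasing prices produce the incidence matrix
$$A^\circ=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}.$$

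**Theorem 7.** *Fix the bands. Every market with these bands that satisfies Assumption 1 and Definition 2 is determinate if and only if there is no bridged overlap. If there is one, then some such market, with two mean–CVaR generators and all others risk neutral, is robustly indeterminate.*

*Proof.* Suppose there is a bridged overlap. Give generators 1 and 2 mean–CVaR spectra with $K_1=K_2=3$ and $\tau_1<\beta_1<\tau_2<\beta_2<\tau_3$. Up to positive row factors, $W$ has rows $(3,1,0)$, $(3,3,1)$ and $(0,1,1)$. Its determinant is $3$, while $\det A^\circ=-1$. Proposition 6(b) applies.

Now suppose there is no bridged overlap, and let $A$ be the matrix of a section. We claim that some row or column of $A$ contains a single $1$.

If the first column contains at least two ones, then two rows have supports $\{1,\dots,s\}\subsetneq\{1,\dots,t\}$. Choose an inclusion-minimal row support $\{u,\dots,v\}$ inside $\{1,\dots,s\}$. If $u=v$, the claim holds.

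Otherwise columns $u$ and $v$ differ, so some row contains exactly one of them. By minimality, that row is not contained in $\{u,\dots,v\}$. It therefore contains $v$ and $v+1$ but not $u$, or it contains $u-1$ and $u$ but not $v$. In either case this row, the minimal row and the row $\{1,\dots,t\}$ form $A^\circ$ on the three named columns. This contradiction proves the claim.

Expand $\det A$ and $\det W$ along the row or column with a single $1$. The remaining minor is again the matrix of a section, or is empty. By induction, $\det W/\det A$ is a product of positive weights. Proposition 6(a) completes the proof. ∎

The matrix $A^\circ$ is a $\gamma$-cycle in the sense of Fagin [6], and the elimination step is a standard feature of $\gamma$-acyclic hypergraphs.

In particular, duopolies are determinate, as are markets in which any two bands are nested or disjoint. When all endpoints are distinct, the condition says that among any three bands with a common point, one lies inside the other two.

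### 3.3 The Role of the Strength of Risk Aversion

We now allow arbitrary bands. For a set $S$ of generators, let $K_S=\prod_{i\in S}K_i$, with $K_\emptyset=1$.

**Theorem 8.** *Under Assumption 1 and Definition 2, the following hold.*

*(a) The market is determinate if every partition $(S,T)$ of the generators satisfies*
$$(K_S-1)(K_T-1)<1.\tag{3}$$
*In particular, it is determinate if $\prod_iK_i<4$, or if at most one generator is risk averse.*

*(b) Let $q$ mean–CVaR measures with distinct tail levels be given, and suppose some partition of them violates (3). Then some market, consisting of $q$ generators with these measures and $2q-1$ risk-neutral generators, is not determinate. If $(K_S-1)(K_T-1)>1$, it can be chosen robustly indeterminate.*

*Proof of (a).* Condition (3) is equivalent to $1/K_S+1/K_T>1$. When $\prod_iK_i<4$, this follows from the arithmetic–geometric mean inequality.

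Fix a section. We show that $W=(A_{il}w_{il})$ is nonsingular whenever each row of weights is positive, nonincreasing, and varies by a factor of at most $K_i$. Applying this to the weights $w_{il}^{\,t}$ for $t\in[0,1]$ then gives $\det W\det A>0$, as Proposition 6(a) requires.

Suppose $W\delta=0$ with $\delta\neq0$. Shift and rescale the partial sums $y$ so that $\min y=0$ and $\max y=1$. If generator $i$ has edge $uv$ with $u<v$, summation by parts gives
$$w_{i,u+1}\,y_u=w_{iv}\,y_v+\sum_{l=u+1}^{v-1}(w_{il}-w_{i,l+1})\,y_l .$$
The same identity holds for $1-y$. All terms on the right are nonnegative, so
$$y_v\le K_i\,y_u,\qquad y_u\le1-\frac1{K_i}+\frac{y_v}{K_i}.\tag{4}$$

Follow the path in the tree from a vertex with $y=0$ to a vertex with $y=1$. Let $T$ and $S$ be the generators whose edges have so far been crossed rightwards and leftwards, respectively. We claim that the current vertex satisfies
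$$y\le K_T(1-1/K_S).$$
This holds at the start. A rightward step preserves it, by the first inequality in (4). After a leftward step along edge $i$, the second inequality and $K_T\ge1$ give
$$y\le K_T\Big(1-\frac1{K_i}+\frac{1-1/K_S}{K_i}\Big)=K_T\Big(1-\frac1{K_iK_S}\Big),$$
which proves the claim.

At the end of the path $y=1$, so $1/K_S+1/K_T\le1$. Adding all unused generators to $S$ preserves this inequality, contradicting (3).

*Proof of (b).* See Appendix A.2. ∎

Taking $K_1=K_2=2$ in (b) shows that $4$ cannot be increased. Modest parameters also violate (3). Two generators with CVaR weight $0.1$, at tail levels $0.05$ and $0.1$, have $(K_1-1)(K_2-1)=200/81$.

### 3.4 The Role of Disagreement

Generators may be very risk averse and yet nearly agree. We say that their *disagreement is at most $L$*, for $L\ge1$, if some spectrum $\varphi_0$ satisfies
$$\sup(\varphi_i/\varphi_0)\le L\,\inf(\varphi_i/\varphi_0)\qquad\text{for all } i.$$
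A common risk measure corresponds to $L=1$. To see how large $L$ may be, we determine the least relative change in the entries that can make the matrix of a section singular.

**Lemma 9.** *Let $A$ be a nonsingular $k\times k$ zero–one matrix with consecutive ones in each row. If $\delta\ne0$ and $|A\delta|\le\varepsilon A|\delta|$, then*
$$\varepsilon\ge\tan^2\frac{\pi}{2k+2}.$$
*For every odd $k$, there are such an $A$ and some $\delta\neq0$ with $|A\delta|=\tan^2\!\big(\tfrac{\pi}{2k+2}\big)A|\delta|$.*

*Proof.* See Appendix A.3. ∎

The inequality $|A\delta|\le\varepsilon A|\delta|$ is the Oettli–Prager condition [13] for $\delta$ to lie in the kernel of a relative perturbation of $A$.

**Theorem 10.** *Consider markets with $n\ge2$ generators that satisfy Assumption 1 and Definition 2 and have disagreement at most $L$.*

*(a) If $L<\sec\frac{\pi}{n+1}$, every such market is determinate.*

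*(b) If $n\ge3$ is odd and $L\ge\sec\frac{\pi}{n+1}$, some such market is not determinate. If the inequality is strict, some such market is robustly indeterminate.*

*(c) If $n\ge4$ is even, statement (b) holds with $\sec\frac\pi n$ in place of $\sec\frac{\pi}{n+1}$.*

*Proof.* Put $\varepsilon=(L-1)/(L+1)$ and $\varepsilon_0=\tan^2\frac{\pi}{2n+2}$. Then $L<\sec\frac\pi{n+1}$ if and only if $\varepsilon<\varepsilon_0$. Given $A$, let $\mathcal B$ be the box of matrices $(A_{il}w_{il})$ with all $w_{il}\in[1-\varepsilon,1+\varepsilon]$.

(a) Take a weighting of a section. Divide column $l$ by the average of $\varphi_0$ over $[\tau_l,\tau_l']$, and divide row $i$ by $\frac{1+L}2\inf(\varphi_i/\varphi_0)$. The result lies in $\mathcal B$.

If $W\in\mathcal B$ and $W\delta=0$, then $|A\delta|=|(A-W)\delta|\le\varepsilon A|\delta|$. Since $k\le n$, Lemma 9 forces $\delta=0$. The box is convex and contains $A$, so $\det W\det A>0$ throughout it. Proposition 6(a) applies.

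(b) Take $A$ and $\delta$ from the equality case of Lemma 9, with $k=n$. The matrix
$$W^0_{il}=A_{il}\big(1-\varepsilon_0\operatorname{sgn}((A\delta)_i)\operatorname{sgn}(\delta_l)\big)$$
lies in $\mathcal B$ and satisfies $W^0\delta=0$.

If $\varepsilon>\varepsilon_0$, then $W^0$ is interior to $\mathcal B$. The function $\det W\det A$ is affine in each entry separately, and hence harmonic. It is positive at $A$ and zero at $W^0$, so by the minimum principle it is negative somewhere in $\mathcal B$. We can therefore choose $W\in\mathcal B$ with $\det W\det A\le0$, with strict inequality when $\varepsilon>\varepsilon_0$.

It remains to realize $W$. Set $w_{il}=1$ wherever $A_{il}=0$. Give the generator with edge $uv$, $u<v$, the band $[u,v)$, and take $p_l=l-1$. On $(\frac{l-1}n,\frac ln]$, let $\varphi_0$ be proportional to $L^{-l}$ and $\varphi_i$ proportional to $w_{il}L^{-l}$.

These functions are nonincreasing because $w_{i,l+1}\le Lw_{il}$, and their disagreement is at most $L$. With $\tau_l=(l-\frac12)/n$, the matrix $(A_{il}\varphi_i(\tau_l))$ equals $W$ up to positive row and column factors. Proposition 6(b) applies.

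(c) Use the section built in (b) for $n-1$ generators, and add one generator with spectrum $\varphi_0$ and any band. ∎

For $n\ge3$ the threshold is therefore $1+\pi^2/(2n^2)+O(n^{-3})$. It equals $\sqrt2$ for three generators and is about $1.01$ for twenty-one. The markets in (b) have $K_i\le L^n$, so at the threshold each generator is also nearly risk neutral when $n$ is large.

### 3.5 On the Assumptions

**Remark 11 (Elastic demand).** Suppose net demand is a random curve $D(p,\omega)$, continuous and strictly decreasing in $p$. The sample space is arbitrary and may be finite. The clearing argument in Lemma 3 now gives $\{\lambda\le p\}=\{D(p,\cdot)\le Q_x(p)\}$, and (2) is unchanged. The proof of Proposition 6(a) needs only these two facts. Hence all the sufficient conditions above remain valid.

**Remark 12 (Non-spectral measures).** The theorems do not extend to all law-invariant coherent risk measures. Take one generator with band $[0,20)$, $c=12$ and $G=15$. Let $\bar\lambda=25$, and let $D$ be uniform on $[0,30]$. Let $\rho$ be the minimum of the mean–CVaR measures with $(\kappa,\beta)=(1/4,1/10)$ and $(1/2,1/2)$.

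At the price induced by $x=6$, a setpoint $\xi$ is worth $\min\{28.125,\ 18.75+2\xi\}$, so $\xi=6$ is optimal. At the price induced by $x=8$, it is worth $\min\{28.125-\xi,\ 18.75\}$, so $\xi=8$ is optimal. These are two equilibria with different prices.

## 4. Conclusion

At a single node with positive risk spectra, multiple equilibrium prices require three things at once: a bridged overlap of bands, a violation of (3), and disagreement of at least $\sec(\pi/(n+1))$. Each requirement can be checked without solving for an equilibrium or knowing the distribution of renewable output.

We have not found the exact disagreement threshold for even $n\ge4$, which lies between $\sec(\pi/(n+1))$ and $\sec(\pi/n)$. We have also not treated congested networks or random generator capacities.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 6

**Part (a).** Let $x$ and $x'$ be equilibria, with price distribution functions $H$ and $H'$. Put
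$$z=x-x',\qquad f=Q_x-Q_{x'}=\sum_jz_j\mathbf 1_{I_j},\qquad E=\{p\in[0,\bar\lambda):H(p)\ne H'(p)\}.$$
Suppose $E\neq\emptyset$. By right continuity, $E$ has positive measure.

By Lemma 3, $f$ is nonzero on $E$ and has the sign of $H-H'$ there. Since $f$ takes finitely many values, $d=(H-H')/f$ is positive and bounded on $E$. For $p\in E$, let $w_i(p)$ be the average of $\varphi_i$ between $H(p)$ and $H'(p)$. Optimality of both setpoints and (2) give
$$z_i\int_{E\cap I_i}w_i(p)\,d(p)\,f(p)\,dp\le0\qquad\text{for all } i.\tag{5}$$

Apply Carathéodory's theorem for cones to the functions $\operatorname{sgn}(z_j)\mathbf 1_{I_j}$ in $L^2(E)$. It yields a nonempty set $R$ and numbers $\zeta_j$, $j\in R$, such that:

- $\zeta_jz_j>0$ for each $j\in R$;
- $f=\sum_{j\in R}\zeta_j\mathbf 1_{I_j}$ almost everywhere on $E$;
- the functions $\mathbf 1_{I_j}$, $j\in R$, are linearly independent in $L^2(E)$.

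For $i,j\in R$, put $J_{ij}=\int_{E\cap I_i\cap I_j}w_i(p)d(p)\,dp$. By (5), $\zeta_i(J\zeta)_i\le0$ for each $i\in R$. Hence $(J+\Theta)\zeta=0$ for some nonnegative diagonal matrix $\Theta$.

By the integral form of the Cauchy–Binet formula, each principal minor of $J$ of order $k$ equals
$$\int_{p_1<\dots<p_k,\ p_l\in E}\det W\,\det A\,\prod_ld(p_l)\,dp_1\cdots dp_k .$$
Here $A=(\mathbf 1_{I_i}(p_l))$ and $W=(A_{il}w_i(p_l))$, restricted to the rows of the minor.

Both $\min(H,H')$ and $\max(H,H')$ are nondecreasing. So wherever $A$ is nonsingular, $W$ is a weighting and the integrand is positive. Elsewhere the integrand is zero. The first case has positive measure, because the integral of $(\det A)^2$ is the Gram determinant of linearly independent functions.

Thus every principal minor of $J$ is positive. Expanding in the entries of $\Theta$ gives $\det(J+\Theta)>0$, which contradicts $\zeta\ne0$.

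Therefore $H=H'$. For each $p$, the events $\{\lambda\le p\}$ and $\{\lambda'\le p\}$ are nested up to null sets and have equal probability. Hence $\lambda=\lambda'$ almost surely.

**Part (b).** Let all $G_i=2$. Put $x_i^*=1$ for $i\in R$, and $x_i^*=0$ otherwise. Call a maximal subinterval $C$ of $[0,\bar\lambda)$ on which $Q_{x^*}$ is constant a *cell*, and let $s_C$ be the value there. The $s_C$ increase strictly. The band of each generator in $R$ is a union of cells, so the $p_l$ lie in distinct cells. We call these cells *selected*.

Choose strictly increasing levels $\tau_C\in(0,1)$ that avoid the jumps of the spectra, with $\tau_C=\tau_l$ when $p_l\in C$. For $\eta\ge0$, choose a continuous, piecewise linear distribution function $F$ on $[-1,2n+1]$ such that:

- $F(s_C)=\tau_C$ for every cell;
- near $s_C$, its slope is $1/|C|$ if $C$ is selected, and $\eta/|C|$ otherwise;
- its slope is positive elsewhere.

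For $i\in R$, set $r_{u,i}=\int_{I_i}\Phi_i(F(Q_{x^*}(p)))\,dp$. For $i\notin R$, set $r_{u,i}$ to half of this integral. Each value lies in $(0,b_i-a_i)$, and so determines $c_i\in(a_i,b_i)$.

Then $m_i(x^*)=0$ for $i\in R$ and $m_i(x^*)<0$ for $i\notin R$, so $x^*$ is an equilibrium. For $x$ near $x^*$ with $x_j=0$ outside $R$,
$$m_R(x)=-J_\eta(x_R-x_R^*),\qquad J_\eta=WA^\top+\eta J',$$
where $J'$ does not depend on $\eta$.

If $\det W=0$, take $\eta=0$ and a vector $z\ne0$ in the kernel of $J_0$. Moving $x_R^*$ slightly along $z$ gives other equilibria. Their price distributions differ on a selected cell, because $A^\top z\neq0$.

If $\det W\det A<0$, take $\eta>0$ so small that $\det J_\eta<0$. Let $P$ be the projection onto $[0,2]^n$, and define
$$\Psi(x)=x-P\big(x+m(Px)\big).$$
The zeros of $\Psi$ are exactly the equilibria. Since $\Psi$ differs from the identity by a bounded map, it has degree $1$ on a large ball.

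Near $x^*$, we have $\Psi_j(x)=x_j$ for $j\notin R$, and $\Psi_R(x)=-m_R(Px)$. Shrinking the coordinates outside $R$ to zero inside $m_R$ gives a homotopy whose only nearby zero is $x^*$. It ends at an affine map with determinant $\det J_\eta$. Thus $x^*$ is isolated and has index $-1$. The complement in the large ball of a small ball around $x^*$ has degree $2$, so it contains another equilibrium.

Every equilibrium $x\neq x^*$ has a different price distribution. Indeed, equal distributions give $m(x)=m(x^*)$, and so $x_j=0$ outside $R$. They also give $Q_x=Q_{x^*}$, since $F$ is strictly increasing on $[0,2n]$. Then $A^\top(x_R-x_R^*)=0$, and $x=x^*$.

Finally, $m$ depends continuously on the costs, uniformly in $x$, so both degrees survive small changes in the costs. As the change tends to zero, equilibria in the small ball converge to $x^*$. Those outside it accumulate only at other equilibria of the original market. Price distributions depend continuously on setpoints and costs in $L^1$, so the two differ for all sufficiently small changes. ∎

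### A.2 Proof of Theorem 8(b)

Number the measures so that $\beta_1<\dots<\beta_q$. Use the vertices $0,\dots,3q-1$ and the prices $p_l=l-1$ for $l=1,\dots,3q-1$. Give generator $i$ the band $[3i-3,3i-1)$, whose midpoint is $o_i=3i-2$.

Choose increasing levels that avoid all the $\beta_i$ and satisfy $\tau_{3i-2}<\beta_i<\tau_{3i-1}$. After positive row scaling, the two nonzero entries in row $i$ of $W$ are $K_i$ and $1$.

Both $S$ and $T$ are nonempty, since (3) fails. Order the generators by a relation $\prec$ that puts $S$ before $T$. Orient the edges of $S$ leftwards and those of $T$ rightwards. Let $s$ be the tail of the first edge and $t$ the head of the last. Add risk-neutral generators whose bands join:

- the head of each edge to the tail of the next, in the order $\prec$;
- $o_i$ to $t$, for $i\in S$;
- $o_i$ to $s$, for $i\in T$.

This adds $2q-1$ generators. The graph is a path from $s$ to $t$ with the vertices $o_i$ attached as leaves, so $A$ is nonsingular.

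The risk-neutral rows of $WA^{-1}$ are rows of the identity. Its determinant is therefore that of the block indexed by the $q$ given generators. To compute this block, set the increment of $y$ along every risk-neutral edge to zero. Let $e_i$ be the increment along the oriented edge $i$, and put $g_i=K_i-1$. We have
$$(W\delta)_i=(y_{3i-1}-y_{3i-3})+g_i\,(y_{o_i}-y_{3i-3}).$$
After changing the signs of the rows and columns in $S$, the block sends $e$ to the vector with entries
$$e_i-g_i\sum_{j\succ i}e_j\quad(i\in S),\qquad e_i-g_i\sum_{j\prec i}e_j\quad(i\in T).$$

Its diagonal blocks $N_S$ and $N_T$ are triangular with unit diagonal. Its off-diagonal blocks are $-g_S\mathbf 1^\top$ and $-g_T\mathbf 1^\top$.

If $N_Te=g_T$, then $1+\sum_{j\preceq i}e_j=K_i(1+\sum_{j\prec i}e_j)$, with the sums taken within $T$. Hence $\mathbf 1^\top N_T^{-1}g_T=K_T-1$. Likewise, $\mathbf 1^\top N_S^{-1}g_S=K_S-1$. Taking a Schur complement gives
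$$\frac{\det W}{\det A}=1-(K_S-1)(K_T-1).$$
Proposition 6(b) now applies. ∎

### A.3 Proof of Lemma 9

Put $N=k+1$ and $\theta=\pi/(2N)$.

**Step 1: an inequality for paths.** Place $N$ labelled points on the real line, and let $\gamma_1,\dots,\gamma_{N-1}\ge0$ be the gaps between consecutive points. If $\mathcal P$ is a vertex-disjoint union of paths on these points, then
$$\sum_{e\in\mathcal P}\operatorname{length}(e)^2\le\cot^2\theta\,\sum_l\gamma_l^2.\tag{6}$$
The counting argument below follows the one used to bound the entropy of permutations of an interval [7, 11].

The left side of (6) is $\gamma^\top C\gamma$, where $C_{ll'}$ counts the edges that span both gap $l$ and gap $l'$. For $l\le l'$, such an edge joins one of the lowest $l$ points to one of the highest $N-l'$ points. Degrees are at most two, so $C_{ll'}\le2\min\{l,N-l'\}$.

If $l+l'=N$, these edges form a forest on $2l$ points, so there are at most $2l-1$ of them. Writing $\bar l=\min\{l,N-l\}$, we obtain
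$$C_{ll'}\le M_{ll'}:=2\min\{\bar l,\bar l'\}-\mathbf 1_{\{l+l'=N\}}.$$

Let $s_l=\sin2l\theta>0$. Two telescoping sums give
$$\sum_{l'}2\min\{\bar l,\bar l'\}\,s_{l'}=2\sum_{j=1}^{\bar l}\sum_{l'=j}^{N-j}s_{l'}=2\sum_{j=1}^{\bar l}\frac{\cos((2j-1)\theta)}{\sin\theta}=\frac{s_l}{\sin^2\theta}.$$
Since $s_{N-l}=s_l$, it follows that $Ms=(\cot^2\theta)\,s$. The matrix $M$ is symmetric and nonnegative, and $s$ is positive, so $\|M\|_2=\cot^2\theta$. As $\gamma\ge0$, this proves (6).

**Step 2: the bound.** Let $y_v$ and $t_v$, for $v=0,\dots,k$, be the partial sums of $\delta$ and of $|\delta|$. The hypothesis says that every edge $uv$ of the tree satisfies
$$|y_u-y_v|\le\varepsilon|t_u-t_v|.$$
Let $\Gamma>0$ be the sum of the squared gaps between the sorted values $y_0,\dots,y_k$.

Because the tree is connected, the closed intervals between $y_u$ and $y_v$, over its edges $uv$, cover $[\min y,\max y]$. Choose a minimal set $\mathcal P$ of edges whose intervals still cover this range. None of these intervals is a point, and none contains another. Each vertex is thus the lower end of at most one of them, and the upper end of at most one. Hence $\mathcal P$ is a vertex-disjoint union of paths.

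Every gap between the sorted $y_v$ lies in an interval of $\mathcal P$. Therefore
$$\Gamma\le\sum_{uv\in\mathcal P}(y_u-y_v)^2\le\varepsilon^2\sum_{uv\in\mathcal P}(t_u-t_v)^2\le\varepsilon^2\cot^2\theta\sum_l\delta_l^2\le\varepsilon^2\cot^4\theta\;\Gamma .$$
The third inequality is (6) for $\mathcal P$ on the points $t_v$, whose gaps are $|\delta_l|$. The fourth is (6) for the path $0,1,\dots,k$ on the points $y_v$. We conclude that $\varepsilon\ge\tan^2\theta$.

**Step 3: equality.** Let $N=2\nu$ be even. For $v=0,\dots,k$, put $\psi_v=(2v+1)\theta$ and consider the points of the unit circle with coordinates
$$t_v=-\cos\psi_v,\qquad Y_v=(-1)^v\sin\psi_v .$$
Set $\delta_l=\tan\theta\,(Y_l-Y_{l-1})$. Then
$$|\delta_l|=2\sin\theta\,\sin2l\theta=t_l-t_{l-1}.$$

The identity $\sin\psi_v=\cos((N-2v-1)\theta)$ gives $Y_v=t_{\sigma(v)}$, where $\sigma(v)$ is as follows.

| | $v$ odd | $v$ even |
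|---|---|---|
| $v<\nu$ | $\nu-1-v$ | $\nu+v$ |
| $v\ge\nu$ | $v-\nu$ | $3\nu-1-v$ |

The $Y_v$ are distinct, because $v$ and $k-v$ have opposite parity. Hence $\sigma$ is a permutation. The table shows that $\sigma(v)\equiv\nu\pmod 2$ exactly when $v<\nu$, that is, exactly when $t_v<0$.

Write $v_j=\sigma^{-1}(j)$. Then $Y_{v_j}=t_j$ and $|t_{v_j}|=\sin\psi_j$, and the signs of the $t_{v_j}$ alternate with $j$.

Let row $j$ of $A$ be the edge $v_{j-1}v_j$, for $j=1,\dots,k$. These edges form a spanning path, so $A$ is nonsingular. Finally,
$$|(A\delta)_j|=\tan\theta\,(t_j-t_{j-1})=2\tan\theta\,\sin\theta\,\sin2j\theta,$$
$$(A|\delta|)_j=\sin\psi_{j-1}+\sin\psi_j=2\cos\theta\,\sin2j\theta .$$
The ratio is $\tan^2\theta$ for every $j$. ∎
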